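# Sharp smoothness and bandwidth thresholds for empirical heat-kernel Sinkhorn metrics on the torus

Claude

*Autonomous unpublished manuscript*

## Abstract

The heat-kernel Sinkhorn metric of a sample on the flat $d$-torus estimates the inverse weighted-Laplacian energies of finitely many smooth, nonconstant scores. Schubr proved a population-centered root-$n$ limit for a bandwidth-extrapolated version. That theorem assumes an infinitely smooth positive density and a heat time $h=n^{-\beta}$ with $\beta<1/(4+5s)$, where $s>d/2$ is an integer.

For smooth positive densities, and among exponents $\beta<2/d$ that make the population bias negligible, we show that this estimator has the centered limit exactly when $\beta<1/d$. The obstruction is a sampling bias of order $1/(nh^{d/2})$, whose constant we compute. A finite block jackknife removes it. With suitable fixed orders and bandwidth exponent, the corrected estimator is asymptotically efficient, uniformly over $\alpha$-Hölder balls of densities bounded below, whenever $\alpha>d/4$. No estimator has this uniform property when $\alpha\le d/4$. For smooth positive densities and an explicit bandwidth range, we also prove a population-centered Gaussian limit at the faster rate $nh^{d/4}$ for contrasts whose influence function vanishes.

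**Keywords:** Sinkhorn metric; inverse weighted Laplacian; jackknife; minimal smoothness; semiparametric efficiency; degenerate U-statistics.

## 1 Introduction

The empirical Sinkhorn metric at heat time $h$ inverts an operator whose spectral gap has order $h$. A perturbation argument that pays for this gap at each differentiation needs very large bandwidths. Large bandwidths in turn require high-order bias removal, and hence many derivatives of the density.

We show that the gap need not be paid for. After half a heat step, the metric becomes an energy for continuous conductances, and sampling changes these conductances by $O_{\mathbb P}(\sqrt{\log n/(nh^{d/2})})$ in supremum norm. The metric therefore has a Taylor expansion around the population law for every $h=n^{-\beta}$ with $0<\beta<2/d$. The endpoint $2/d$ is where the kernel width reaches the spacing between observations. Our upper bounds and limit laws all follow from this expansion.

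**A motivating example.** Take the uniform law on the circle and the score $\sqrt2\cos 2\pi x$. Theorem 2.1 of Schubr [1] requires at least three bandwidths and $\beta<1/9$. We find that a single bandwidth suffices: for $0<\beta<2$, the uncorrected metric has the centered root-$n$ limit if and only if $1/4<\beta<1$. If the sine score is added, the trace of the metric has zero influence function. Its second-order limit is left open in [1, Section 7.1]. Section 9 gives that limit for the jackknifed trace.

**Relation to earlier work.** The closest work is [1], which supplies the target, the bandwidth extrapolation, the influence function and the information bound. We use its population expansions for smooth densities, stated at the start of Section 4. The metric is due to Lavenant, Luckhardt, Mordant, Schmitzer and Tamanini [2]. Our half-step representation is a heat-kernel form of the change of variables in [2, 3]. Saidi, Gunsilius and Mena [4] prove root-$n$ limits in this geometry at fixed regularization. At vanishing regularization, Wormell and Reich [5] treat spectral convergence, and Mordant [6] treats potentials and scores.

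For graph-Laplacian eigenvalues, Li, García Trillos, Li and Suchan [7] and Bae and Polonik [8] obtain Gaussian limits, but not with continuum centering. Chaubet and Divol [9] estimate weighted-Laplacian eigenvalues efficiently when $\alpha\ge2$ and $\alpha>d/4$, using density estimates and U-statistic corrections. Their general framework may well apply to our target too. The new point of Theorem 2.1 is that a fixed linear combination of empirical Sinkhorn metrics reaches the threshold, with no pilot density estimate. The exponent $d/4$ and the random-sign lower bound go back to Bickel and Ritov [10] and Birgé and Massart [11].

Combining plug-in estimators across sample sizes is Quenouille's idea [12], developed for smooth functionals in [13, 14]. Controlling the fluctuations of an energy by a small-contrast $L^p$ estimate follows the random-conductance literature, notably Biskup, Salvi and Wolff [15]. The second-order limit uses a theorem of Hall [16].

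**Comparison of results.**

| | Theorem 2.1 of [1] | This paper |
|---|---|---|
| Positive density | Fixed and $C^\infty$ | Uniform over $C^\alpha$ balls for $\alpha>d/4$; impossible for $\alpha\le d/4$ |
| Upper limit on $\beta$, no jackknife | $1/(4+5s)$, integer $s>d/2$ | $1/d$, with failure on $[1/d,2/d)$ |
| Upper limit on $\beta$, $J$ jackknife levels | Not considered | $(2-1/J)/d$ |
| Number $K$ of bandwidths | $K>1+5s/4$ | $K>d/8$, with $J$ large |
| Contrasts with zero influence | Limit zero | Gaussian limit at rate $nh^{d/4}$, for smooth densities and suitable $K,J,\beta$ |

## 2 Model and main results

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $H_h=e^{h\Delta/2}$. Fix finitely many nonconstant real scores $u_r\in C^\infty(\mathbb T^d)$. A nonzero finite positive measure $\nu$ has a unique positive Sinkhorn scale $a$, satisfying $aH_h(a\nu)=1$. Put $Pv=aH_h(av\nu)$ and $g_r=u_r-\nu(u_r)/\nu(1)$, and define

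$$G_{rs}(h,\nu)=h\,\nu\big[g_rP(I-P^2)^{-1}g_s\big].\tag{1}$$

The inverse acts on functions of $\nu$-mean zero. For probability measures this is the metric of [1]. It is homogeneous of degree one in $\nu$.

For $\alpha>0$ and $L>1$, let $\mathcal F(\alpha,L)$ consist of the functions $f\ge1/L$ with $\|f\|_{C^\alpha}\le L$, where $\|1\|_{C^\alpha}=1$. Let $\mathcal P(\alpha,L)$ be the subset of probability densities. We identify $f$ with $\mu=f\,dx$. Define

$$-\operatorname{div}(f\nabla\phi_r)=g_rf,\qquad \mu\phi_r=0,\qquad G^0_{rs}=\mu(\nabla\phi_r\cdot\nabla\phi_s),$$

$$\psi_{rs}=g_r\phi_s+g_s\phi_r-\nabla\phi_r\cdot\nabla\phi_s-G^0_{rs}.$$

The function $\psi$ is the canonical gradient of $G^0$; see [1, Theorem 2.3] and (13) below. Its covariance $\Sigma$ under $\mu$ is the information bound.

Let $X_1,\dots,X_n$ be iid with law $\mu$ and empirical measure $\mu_n$. For integers $K,J\ge1$, define weights by

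$$\sum_{\ell<K}c_\ell z^\ell=\prod_{i=1}^{K-1}\frac{z-4^{-i}}{1-4^{-i}},\qquad \sum_{j<J}e_jz^j=\prod_{i=1}^{J-1}\frac{z-2^{i}}{1-2^{i}}.\tag{2}$$

We take $n$ divisible by $2^{J-1}$; discarding fewer than $2^{J-1}$ observations affects none of the conclusions. At level $j$, split the sample into $2^j$ consecutive equal blocks, with empirical measures $\mu_{j,k}$. With $h=n^{-\beta}$ and $h_\ell=2^{-\ell}h$, set

$$\widehat G^{K,J}_n=\sum_{\ell<K}\sum_{j<J}c_\ell e_j\,2^{-j}\sum_{k=1}^{2^j}G(h_\ell,\mu_{j,k}).\tag{3}$$

The estimator of [1] is $\widehat G_n^{K,1}$.

**Theorem 2.1 (Efficient inference above smoothness $d/4$).** *Suppose that*

$$\frac1{2\min(\alpha,2K)}<\beta<\frac{2-1/J}{d}.\tag{4}$$

*There is $c>0$ such that, uniformly over $f\in\mathcal P(\alpha,L)$,*

$$\widehat G_n^{K,J}-G^0=\mu_n\psi+O_{\mathbb P}(n^{-1/2-c}).\tag{5}$$

*In particular $\sqrt n(\widehat G_n^{K,J}-G^0)\Rightarrow N(0,\Sigma)$. The empirical covariance $\widehat\Sigma$ of Section 6 is consistent, uniformly over the same class.*

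**Admissible choices.** If $\alpha>d/4$, then (4) can be met with any $K>d/8$ and a large enough $J$. For $\alpha\ge2$, one bandwidth suffices up to dimension seven. For $\alpha\ge2$ and $d\le3$, the uncorrected metric $G(h,\mu_n)$ is itself efficient when $1/4<\beta<1/d$. In dimension three, [1] requires $K\ge4$ and $\beta<1/14$.

**Theorem 2.2 (Exact threshold without the jackknife).** *Let $f$ be a smooth positive density and $1/(4K)<\beta<2/d$. Put*

$$\Gamma_{rs}=\int\nabla\phi_r\cdot\nabla\phi_s\,dx,\qquad A_{d,K}=(2\pi)^{-d/2}\sum_{j\ge0}(2j+1)^{-1-d/2}\prod_{i=1}^{K-1}\frac{2^{d/2}-4^{-i}}{1-4^{-i}}.$$

*Then, with a deterministic $o(1)$,*

$$\widehat G_n^{K,1}-G^0=\mu_n\psi+\frac{A_{d,K}\Gamma+o(1)}{nh^{d/2}}+o_{\mathbb P}(n^{-1/2}).\tag{6}$$

*Thus $\sqrt n(\widehat G_n^{K,1}-G^0)$ converges to $N(0,\Sigma)$ if $\beta<1/d$, and to $N(A_{d,K}\Gamma,\Sigma)$ if $\beta=1/d$. If $\beta>1/d$, its diagonal entries tend to $+\infty$ in probability.*

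**Theorem 2.3 (Contrasts with zero influence).** *Let $f$ be a smooth positive density, and let $(t_{rs})$ be a real symmetric matrix with $\sum t_{rs}\psi_{rs}=0$. Suppose that*

$$\frac4{8K+d}<\beta<\frac{4(J-1)}{d(2J-1)}.\tag{7}$$

*Then $nh^{d/4}\sum t_{rs}(\widehat G^{K,J}_{n}-G^0)_{rs}\Rightarrow N(0,\tau^2)$, where*

$$\tau^2=\frac{2\Omega_J}{(2\pi)^d}\int_{\mathbb T^d}\int_{\mathbb R^d}\Big\{\sum t_{rs}(\xi\cdot\nabla\phi_r(x))(\xi\cdot\nabla\phi_s(x))\Big\}^2\varsigma_K(\xi)^2\,d\xi\,dx,$$

$$\varsigma_K(\xi)=\sum_{\ell<K}\frac{2^{-\ell}c_\ell}{2\sinh(2^{-\ell-1}|\xi|^2)},\qquad \Omega_J=\sum_{j,j'<J}e_je_{j'}2^{\min(j,j')}.$$

*The variance is positive whenever $\sum t_{rs}G^0_{rs}\ne0$.*

**Theorem 2.4 (The smoothness condition is necessary).** *Let $0<\alpha\le d/4$ and fix $r$. No estimators $T_n$ satisfy $T_n-G^0_{rr}=\mu_n\psi_{rr}+o_{\mathbb P}(n^{-1/2})$ uniformly over $\mathcal P(\alpha,L)$. Moreover, for some $c>0$,*

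$$\liminf_{n\to\infty}\ \inf_{T_n}\sup_{f\in\mathcal P(\alpha,L)}\mathbb P_f\big(|T_n-G^0_{rr}|\ge cn^{-4\alpha/(4\alpha+d)}\big)>0.$$

## 3 A bandwidth-uniform holomorphic extension

Fix one score $u$ and write $\Phi_h(\nu)$ for its energy (1). This energy and its derivatives in $\nu$ are quadratic in $u$, so polarization recovers all matrix statements. Constants do not depend on $h$, $n$ or $f\in\mathcal F(\alpha,L)$, except where a smooth $f$ is explicitly fixed. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, with respect to $dx$.

Write $\epsilon=\sqrt h$, $H=H_h$ and $S=H_{h/2}$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and equip $\mathbb T^d\times\mathbb R^d$ with $dx\,d\gamma$. Define

$$\mathsf Dw(x,\xi)=\frac{w(x+\epsilon\xi)-w(x)}{\epsilon},\qquad\text{so that}\qquad \mathsf D^*\mathsf D=\frac2h(I-H).$$

We use repeatedly that, for a Schwartz function $\chi$, the Fourier multiplier $\chi(2\pi\epsilon j)$ is bounded on every $L^p(\mathbb T^d)$ uniformly in $\epsilon$. This follows from Poisson summation.

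**Lemma 3.1 (Conductance representation).** *For a nonzero finite positive measure $\nu$, put*

$$b=S(a\nu),\qquad \omega=H_{h/4}(a^2\nu),\qquad q=S(ag\nu),$$

$$\sigma(x,\xi)=b(x)\,\omega(x+\epsilon\xi/2)\,b(x+\epsilon\xi),\qquad Wv(x)=\int\omega(x+\epsilon\xi/2)\,v(x+\epsilon\xi)\,d\gamma.$$

*Then $Wv=S(a^2\nu\,Sv)$, $\int bq=0$, and*

$$\Phi_h(\nu)=\langle bq,(\mathsf D^*\sigma\mathsf D)^{-1}bq\rangle+\frac h2\langle q,(I+W)^{-1}q\rangle.\tag{8}$$

*Proof.* The Gaussian densities $\gamma_t$ of covariance $tI$ satisfy

$$\gamma_{h/2}(x-y)\gamma_{h/2}(y-x')=\gamma_h(x-x')\,\gamma_{h/4}\big(y-\tfrac{x+x'}2\big).$$

Lifting $\nu$ periodically gives the formula for $W$. Since $Sb=1/a$, we have $Wb=b$ and $\int bq=\nu(g)=0$.

Define $A:L^2(\nu)\to L^2(dx)$ by $Av=S(av\nu)$. Then $P=A^*A$, $W=AA^*$ and $q=Ag$. Hence

$$\Phi_h(\nu)=h\langle q,(I-W^2)^{-1}q\rangle=\frac h2\big\langle q,\{(I-W)^{-1}+(I+W)^{-1}\}q\big\rangle.$$

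Finally, $Wb=b$ gives $\mathsf D^*\sigma\mathsf Dw=\frac2hb(I-W)(bw)$, which proves (8). □

**Lemma 3.2 (Uniform $L^p$ estimate).** *Let $2\le p<\infty$ and $\sigma_f(x,\xi)=\sqrt{f(x)f(x+\epsilon\xi)}$. There are $\eta_0,h_0>0$ with the following property. Suppose $h\le h_0$, $\sigma$ is complex with $\|\sigma-\sigma_f\|_\infty\le\eta_0$, and $\rho\in L^p$ has integral zero. Then $\mathsf D^*\sigma\mathsf Dw=\rho$ has a unique solution in $L^p$ of integral zero. This solution is holomorphic in $(\sigma,\rho)$, and*

$$\|w\|_p+\|\mathsf Dw\|_p\le C\|\rho\|_p.$$

*Proof.* On functions of integral zero,

$$(\mathsf D^*\mathsf D)^{-1}=\frac h2I+(-\Delta)^{-1}N_h,$$

where $N_h$ has the Schwartz symbol $(|\xi|^2/2)/(e^{|\xi|^2/2}-1)$ at $\xi=2\pi\epsilon j$. For every $1<p<\infty$ we have $\|\mathsf Dw\|_p\le\min\{2\epsilon^{-1}\|w\|_p,\,C\|\nabla w\|_p\}$. Duality and the Calderón–Zygmund inequality for $\Delta$ give

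$$(\mathsf D^*\mathsf D)^{-1}\mathsf D^*F=w_0+w_1,\qquad\|w_0\|_p\le\epsilon\|F\|_p,\qquad\|w_1\|_{W^{1,p}}\le C\|F\|_p.$$

Thus $\Pi=\mathsf D(\mathsf D^*\mathsf D)^{-1}\mathsf D^*$ is uniformly bounded on $L^p$. By duality, $\rho=\mathsf D^*F$ for some $F$ with $\|F\|_p\le C\|\rho\|_p$. Applying the decomposition to $\mathsf Dw$ gives the Poincaré inequality $\|w\|_p\le C\|\mathsf Dw\|_p$ when $\int w=0$. Ehrling's inequality for $w_1$ gives, for every $\eta>0$,

$$\|w\|_p\le(\epsilon+\eta)\|\mathsf Dw\|_p+C_\eta\|\mathsf Dw\|_2.\tag{9}$$

Now let $F\in L^p$ be arbitrary and solve $\mathsf D^*\sigma_f\mathsf Dw=\mathsf D^*F$. Lax–Milgram gives $\|\mathsf Dw\|_2\le C\|F\|_2$. The equation reads $\frac2h\sqrt f\{wH\sqrt f-H(w\sqrt f)\}=\mathsf D^*F$, so $w\in L^p$.

Let $m$ be a mollification of $\sqrt f$ at a fixed small scale, and put $\tilde\sigma=m(x)m(x+\epsilon\xi)$. Then

$$\tilde\sigma\mathsf Dw=\mathsf D(m^2w)-(\mathsf Dm)\{(mw)(x)+(mw)(x+\epsilon\xi)\}.$$

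We have $\sigma_f\mathsf Dw=\Pi F+(I-\Pi)\sigma_f\mathsf Dw$ and $(I-\Pi)\mathsf D=0$. Therefore

$$\|\mathsf Dw\|_p\le C\|F\|_p+C\|\sigma_f-\tilde\sigma\|_\infty\|\mathsf Dw\|_p+C\|\nabla m\|_\infty\|w\|_p.$$

Choose the mollification scale to absorb the second term, and then use (9) on the third. For small $h$ this yields $\|\mathsf Dw\|_p\le C\|F\|_p$. A Neumann series in $\sigma-\sigma_f$ completes the proof. □

Let $R_h=(I-h\Delta)^{-d-1}$. Its kernel is nonnegative with integral one, is bounded by $C\epsilon^{-d}$, and has Lipschitz constant at most $C\epsilon^{-d-1}$. Let $E_h$ be the Banach space of complex distributions $\zeta$ for which $R_h\zeta$ is continuous, with norm $\|\zeta\|_*=\|R_h\zeta\|_\infty$. The map $x\mapsto\delta_x$ is continuous into $E_h$, and

$$\|v\,dx\|_*\le\|v\|_\infty,\qquad\|\zeta\|_*\le Ch^{-d/2}\|\zeta\|_{TV}.\tag{10}$$

Put $\|v\|_{\mathcal C}=\max_{k\le2d+2}\epsilon^k\|\nabla^kv\|_\infty$. Up to a constant, this is an algebra norm. For $t\in\{h/4,h/2\}$,

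$$\|H_tv\|_{\mathcal C}\le C\|v\|_\infty,\qquad\|H_t(v\zeta)\|_\infty+|\zeta(v)|\le C\|v\|_{\mathcal C}\|\zeta\|_*.\tag{11}$$

The second bound follows by moving $R_h^{-1}$ onto the test function and estimating the result in $L^1$.

**Proposition 3.3 (Uniform holomorphy).** *For every $\delta>0$ there are $\varrho,h_0>0$ such that, for $h\le h_0$ and $f\in\mathcal F(\alpha,L)$, the functional $\Phi_h$ has a uniformly bounded holomorphic extension to $\{\|\nu-f\|_*<3\varrho\}$. The extension agrees with (1) at positive measures. For $\|\nu-f\|_*\le\varrho$, $k\ge1$ and finite measures $\zeta_i$,*

$$|D^k\Phi_h(\nu)[\zeta_1,\dots,\zeta_k]|\le C_k\min\{\|\zeta_1\|_*,\ h^{-\delta}\|\zeta_1\|_{TV}\}\prod_{i=2}^k\|\zeta_i\|_*.\tag{12}$$

*These bounds depend on $u$ only through a factor $\|u\|^2_{C^{2d+2}}$.*

*Proof.* The normalization equation is $\mathcal N(b,\nu):=b-S(\nu/Sb)=0$. By (11), $\mathcal N$ is holomorphic and uniformly bounded on a ball of fixed radius around $(\sqrt f,f)$ in $C(\mathbb T^d)\times E_h$. At the center, equicontinuity of $\mathcal F(\alpha,L)$ gives

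$$\mathcal N=o(1),\qquad D_b\mathcal N=I+S\frac f{(S\sqrt f)^2}S=I+H+o(1).$$

The inverse $(I+H)^{-1}$ differs from $I$ by a Schwartz multiplier, so it is uniformly bounded on every $L^p$. By Cauchy's estimates, $b\mapsto b-(I+H)^{-1}\mathcal N(b,\nu)$ is a contraction of $\{\|b-\sqrt f\|_\infty\le\eta\}$, provided first $\eta$ and then $\varrho,h_0$ are small.

The fixed point is holomorphic in $\nu$, and it is real when $\nu$ is real. For positive $\nu$, the function $a=1/Sb$ is therefore the Sinkhorn scale. For general $\nu$, define $\omega,q,\sigma,W$ from $a=1/Sb$ as in Lemma 3.1. The identities $W=Sa^2\nu S$ and $\int bq=0$ persist.

By (11), $q$ is bounded, and $\|\omega-1\|_\infty$ and $\|\sigma-\sigma_f\|_\infty$ can be made as small as we wish. Also $\|W-H\|_{p\to p}\le\|\omega-1\|_\infty$, so $(I+W)^{-1}$ is bounded on $L^1$ and $L^\infty$. Fix $p\ge2$ with $d/(2p)\le\delta$, and apply Lemma 3.2 with exponent $2p$. Formula (8) then defines the required bounded extension.

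It remains to prove the total variation bound. Let a dot denote differentiation in a direction $\zeta$ with $\|\zeta\|_{TV}=1$, at a point with $\|\nu-f\|_*\le2\varrho$. Then

$$(I+W)\dot b=S(a\zeta),\qquad \dot\omega=H_{h/4}(a^2\zeta-2a^3\nu S\dot b),$$

$$\dot q=S(ag\zeta-a^2g\nu S\dot b)-b\,\zeta(g)/\nu(1).$$

For $v$ bounded in $\mathcal C$, the operator $H_t(v\nu S\,\cdot)$ is bounded on $L^1$, because (11) bounds its transpose on $L^\infty$. Hence $\dot b,\dot\omega,\dot q$ are bounded in $L^1$. By Cauchy's estimates and (10), they are $O(h^{-d/2})$ in $L^\infty$. They are therefore $O(h^{-d/(2p)})$ in the conjugate space $L^{p'}$, and so is $\dot\sigma$.

Put $w=(\mathsf D^*\sigma\mathsf D)^{-1}bq$ and $z=(I+W)^{-1}q$. Both operators are symmetric, so

$$\dot\Phi_h=2\langle\dot bq+b\dot q,w\rangle-\iint\dot\sigma(\mathsf Dw)^2+h\langle\dot q,z\rangle-\frac h2\langle z,\dot Wz\rangle.$$

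The norms $\|w\|_{2p}$, $\|\mathsf Dw\|_{2p}$ and $\|z\|_\infty$ are bounded. Hölder's inequality gives $|\dot\Phi_h|\le Ch^{-\delta}$. Cauchy's estimates for $\Phi_h$ and $\dot\Phi_h$ now give (12). □

We write $\Psi_{h,\nu}(x)=D\Phi_h(\nu)[\delta_x]$. This continuous function represents $D\Phi_h(\nu)$ on finite measures. By (12), the map $\nu\mapsto\Psi_{h,\nu}\in C(\mathbb T^d)$ and each of its derivatives have norm $O(h^{-\delta})$.

## 4 Population bias at finite smoothness

We use two facts from [1]. Both concern a fixed smooth positive density, and both extend to other masses by homogeneity.

**(S1)** [1, Proposition 4.2]. For each $N$, there are numbers $b_j$ such that $\Phi_h(f)=\Phi_0(f)+\sum_{1\le j<N}b_jh^{2j}+O(h^{2N})$.

**(S2)** [1, Lemma 4.1, Proposition 5.2 and the proof of Proposition 7.1]. In every $C^k$ norm,

$$a=f^{-1/2}+O(h),\quad \tfrac h2(I-P)^{-1}g=\phi+O(h),\quad (I+P)^{-1}g=O(1),\quad \Psi_{h,f}=\Psi_{0,f}+O(h).$$

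Here

$$\Phi_0(f)=\langle gf,(-\operatorname{div}f\nabla)^{-1}gf\rangle,\qquad\Psi_{0,f}=2g\phi-|\nabla\phi|^2.\tag{13}$$

By Lax–Milgram and a Neumann series, $\Phi_0$ is bounded and holomorphic on a supremum-norm ball of fixed radius around each $f\in\mathcal F(\alpha,L)$. Differentiating and using $\mu\phi=0$ shows that its gradient is $\Psi_{0,f}$. For a probability density, $\psi=\Psi_{0,f}-\mu\Psi_{0,f}$.

Throughout this section $\alpha$ is not an integer. This loses nothing, since the inequalities in (4) are strict. Schauder estimates [17, Chapters 6 and 8] then bound $\Psi_{0,f}$ in $C^\alpha$.

Let $\Lambda_\lambda$ be a smooth even Fourier cutoff, equal to one on $|j|\le\lambda$ and to zero on $|j|\ge2\lambda$. For large $\lambda$, the function $f_\lambda=\Lambda_\lambda f$ lies in a fixed class $\mathcal F(\alpha,L')$, and

$$\|f-f_\lambda\|_\infty\le C\lambda^{-\alpha},\qquad\|\nabla^kf_\lambda\|_\infty\le C_k\lambda^{(k-\alpha)_+}.$$

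**Lemma 4.1 (Truncation error).** *For $\delta>0$, small $h$ and large $\lambda$,*

$$\|(I-\Lambda_\lambda)\Psi_{h,f}\|_\infty\le Ch^{-\delta}\lambda^{-\alpha},\qquad|\Phi_h(f)-\Phi_h(f_\lambda)|\le Ch^{-\delta}\lambda^{-2\alpha}.$$

*Both bounds hold at $h=0$ without the factor $h^{-\delta}$.*

*Proof.* We derive spatial regularity from smooth dependence on a translation parameter, as in the "parameter trick" of parabolic regularity theory. Translating $f_\lambda$ and $u$ together translates $\Psi_{h,f_\lambda}$. Differentiate this identity $N>\alpha$ times. Each resulting term is a derivative of $\Psi$ at $f_\lambda$ in directions $\nabla^{k_1}f_\lambda,\dots,\nabla^{k_l}f_\lambda$ with $\sum k_i\le N$, evaluated bilinearly on derivatives of $u$. Since $\sum(k_i-\alpha)_+\le N-\alpha$, (10) and (12) give

$$\|\nabla^N\Psi_{h,f_\lambda}\|_\infty\le Ch^{-\delta}\lambda^{N-\alpha}.$$

They also give $\|\Psi_{h,f}-\Psi_{h,f_\lambda}\|_\infty\le Ch^{-\delta}\lambda^{-\alpha}$. The first bound follows. At $h=0$ it follows from the Schauder estimate.

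The spectrum of $f_\lambda-f$ lies in $|j|>\lambda$. Taylor's formula therefore reads

$$\Phi_h(f_\lambda)-\Phi_h(f)=\langle(I-\Lambda_{\lambda/2})\Psi_{h,f},\,f_\lambda-f\rangle+O(\lambda^{-2\alpha}),$$

which proves the second bound. □

For a positive function $f$, put $m=af$, so that $mHm=f$. Definition (1) becomes

$$\Phi_h(f)=\langle gf,\mathcal A_m^{-1}gf\rangle-\frac h2\langle gf,\mathcal B_m^{-1}gf\rangle,\tag{14}$$

$$\mathcal A_mw=\frac2hm\{wHm-H(mw)\},\qquad\mathcal B_mz=m\{zHm+H(mz)\}.$$

Note that $\mathcal A_m=\mathsf D^*[m(x)m(x+\epsilon\xi)]\mathsf D$. If $m$ is bounded below by a positive constant, both inverses are uniformly bounded on $L^2$, the first on functions of integral zero.

**Lemma 4.2 (Expansion at a given frequency).** *Let $\lambda\ge1$, and let $f\in\mathcal F(\alpha,L)$ satisfy $\|\nabla^kf\|_\infty\le C_k\lambda^k$ for all $k$. For each $N$ there is an even polynomial $\pi$ of degree less than $2N$, with $\pi(0)=\Phi_0(f)$, such that*

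$$|\Phi_h(f)-\pi(h)|\le C\lambda(h\lambda^2)^{2N}$$

*whenever $h\lambda^2$ is small. The constants do not depend on $\lambda$.*

*Proof.* Put $M=2N$ and $\vartheta=h\lambda^2$. Solve $mHm=f$ formally by $m=\sum h^jm_j$. We get $m_0=\sqrt f$, and each later coefficient is obtained from earlier ones by differentiation, multiplication and division by $2\sqrt f$. Induction gives $\|\nabla^km_j\|_\infty\le C\lambda^{2j+k}$.

For $\tilde m=\sum_{j<M}h^jm_j$, Taylor's formula for the semigroup gives $\|\tilde mH\tilde m-f\|_\infty\le C\vartheta^M$. The scale is Lipschitz in the measure, by the proof of Proposition 3.3. Hence $\|m-\tilde m\|_\infty\le C\vartheta^M$, and replacing $m$ by $\tilde m$ in (14) costs $O(\vartheta^M)$.

Write $\|v\|_{(k)}=\sum_{i\le k}\lambda^{-i}\|\nabla^iv\|_2$. We have $\mathcal A_{\tilde m}=-\operatorname{div}\mathcal Q\nabla$, where

$$\mathcal QE(x)=\int\!\!\int_0^1\!\!\int_0^1\tilde m(x-t\epsilon\xi)\,\tilde m(x+(1-t)\epsilon\xi)\,\xi\xi^TE(x+(t'-t)\epsilon\xi)\,dt\,dt'\,d\gamma.$$

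Expand in $\epsilon$. Odd powers vanish by symmetry of $\gamma$, so $\mathcal Q=f+\sum_{1\le j<M}h^j\mathcal Q_j+\mathcal R$, with

$$\|\mathcal Q_jE\|_{(k)}\le C\lambda^{2j}\|E\|_{(k+2j)},\qquad\|\mathcal RE\|_{(1)}\le C\vartheta^M\|E\|_{(2M+1)}.$$

If $\operatorname{div}(f\nabla w)=\operatorname{div}F$, differentiation and the energy estimate give $\|\nabla w\|_{(k)}\le C\|F\|_{(k)}$. Define $w_0=\phi$ and

$$\operatorname{div}(f\nabla w_j)=-\operatorname{div}\sum_{i=1}^j\mathcal Q_i\nabla w_{j-i}.$$

Then $\|\nabla w_j\|_{(k)}\le C\lambda^{2j}$, and $\|\mathcal A_{\tilde m}\sum_{j<M}h^jw_j-gf\|_2\le C\lambda\vartheta^M$. The first term of (14) is therefore $\sum_{j<M}h^j\langle gf,w_j\rangle+O(\lambda\vartheta^M)$.

The operator $\mathcal B_{\tilde m}$ has an expansion of the same kind, with leading term $2f$. Solving successively by division shows that the second term of (14) is a polynomial of degree less than $M$, up to $O(h\vartheta^{M-1})=O(\vartheta^M)$.

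This proves the estimate for some polynomial $\pi$. Letting $h\to0$ with $f$ fixed, (S1) shows that $\pi$ is even and identifies $\pi(0)$. □

**Proposition 4.3 (Bias and influence).** *For $0<\theta<\min(\alpha,2K)$ and small $h$,*

$$\Big|\sum_\ell c_\ell\Phi_{h_\ell}(f)-\Phi_0(f)\Big|\le Ch^\theta,\qquad\Big\|\sum_\ell c_\ell\Psi_{h_\ell,f}-\Psi_{0,f}\Big\|_2\le Ch^{\theta/4}.$$

*For a fixed smooth $f$, every $\theta<2K$ is allowed, and the second bound improves to $Ch^{\theta/2}$ in supremum norm.*

*Proof.* Let $y(h)=\Phi_h(f)-\Phi_0(f)$ and $Ty(h)=y(h/2)$. Choose $\delta>0$ with $\alpha(1-\delta)-\delta>\theta$, and then $N\ge K$ with $2N\delta-1/2>\theta$. Put $\lambda=h^{-(1-\delta)/2}$. Lemma 4.1, followed by Lemma 4.2 for $f_\lambda$, gives

$$\prod_{j=1}^{N-1}(T-4^{-j})\,y(h)=O(h^{-\delta}\lambda^{-2\alpha})+O(\lambda h^{2N\delta})=O(h^\theta).$$

We remove the factors with $j\ge K$ by a Marchaud-type argument. Suppose $z$ is bounded on $(0,h_0]$ and $(T-4^{-j})z=O(h^\theta)$, with $2j>\theta$. Then $Z(h)=|z(h)|/h^\theta$ satisfies $Z(h/2)\le2^{\theta-2j}Z(h)+C$. Iterating from $(h_0/2,h_0]$ shows that $Z$ is bounded. By (2), this proves the first estimate.

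Let $\mathcal E=\sum c_\ell\Psi_{h_\ell,f}-\Psi_{0,f}$, and now put $\lambda=h^{-\theta/(2\alpha)}$. For real $w$ with $\|w\|_\infty\le1$, set $v=\lambda^{-\alpha}\Lambda_\lambda w$. Then $f+v$ lies in a fixed class $\mathcal F(\alpha,L')$. Apply the first estimate at $f$ and at $f+v$, and use the bounded second derivatives of $\Phi_{h_\ell}$ and $\Phi_0$. This gives $|\langle\mathcal E,v\rangle|\le C(h^\theta+\lambda^{-2\alpha})$. Together with Lemma 4.1, we obtain

$$\|\Lambda_\lambda\mathcal E\|_1\le Ch^{\theta/2},\qquad\|(I-\Lambda_\lambda)\mathcal E\|_\infty\le Ch^{\theta/2-\delta}.$$

Since $\|\mathcal E\|_\infty\le Ch^{-\delta}$, interpolation gives $\|\mathcal E\|_2\le Ch^{\theta/4-\delta}$. For smooth $f$, take $\alpha$ large and use $\|\Lambda_\lambda\mathcal E\|_\infty\le C\lambda^d\|\Lambda_\lambda\mathcal E\|_1$. In both cases the loss in the exponent is arbitrarily small, and starting from a slightly larger $\theta$ absorbs it. □

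## 5 The Hessian kernel

For a probability density $f$, put $\mathcal K_h(x,y)=\frac12D^2\Phi_h(\mu)[\delta_x,\delta_y]$. This kernel is continuous and symmetric. Homogeneity of $\Phi_h$, together with (10) and (12), gives for every $\delta>0$

$$\int\mathcal K_h(x,y)\,d\mu(y)=0,\qquad\|\mathcal K_h\|_\infty\le Ch^{-d/2-\delta},\qquad\sup_x\int|\mathcal K_h(x,y)|\,dy\le Ch^{-\delta}.\tag{15}$$

These bounds suffice for Theorem 2.1. The constants in Theorems 2.2 and 2.3 require the leading part of the kernel.

**Proposition 5.1 (Leading kernel).** *Let $f$ be a smooth positive density. Let $M_h$ be the matrix function of integral zero whose Fourier coefficient at $j\ne0$ is*

$$\frac{\xi\xi^T}{2\sinh(|\xi|^2/2)},\qquad\xi=2\pi\epsilon j.$$

*Then*

$$\mathcal K_h(x,y)=\frac{\nabla\phi(x)^TM_h(x-y)\nabla\phi(y)}{\sqrt{f(x)f(y)}}+\mathcal R_h(x,y),$$

*where $\|\mathcal R_h\|_\infty=o(h^{-d/2})$ and $\|\mathcal R_h\|_2=o(h^{-d/4})$.*

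*Proof.* Define

$$|v|_0^2=\sum_j\frac{|\hat v_j|^2}{(1+h|j|^2)^{2d+2}},\qquad|v|_-^2=\sum_j\Big(h+\frac1{1+|j|^2}\Big)\frac{|\hat v_j|^2}{(1+h|j|^2)^{2d+2}}.$$

Then $\epsilon|v|_0\le|v|_-\le C|v|_0$. Write $\simeq$ for equality up to $O(|v|_0|v|_-)$. We first show that, for smooth real $v$,

$$\tfrac12D^2\Phi_h(\mu)[v,v]\simeq h\langle\operatorname{div}F,H(I-H^2)^{-1}\operatorname{div}F\rangle,\qquad F=f^{-1/2}v\nabla\phi.\tag{16}$$

By Peetre's inequality, multiplication by a smooth function is bounded in both norms, uniformly in $h$. Let $\mathcal L=I+\mathsf D^*\mathsf D$. The symbol of $\mathcal L^{-1}$ is comparable to $h+(1+|j|^2)^{-1}$.

Let $\mathcal O$ denote any operator $v\mapsto\int\chi_h(x,\xi)v(x+\epsilon\xi)\,d\gamma$ for which each derivative of $\chi_h$ is bounded by a polynomial in $\xi$, uniformly in $h$. Fourier expansion in $x$ writes $\mathcal O$ as a rapidly convergent sum of characters times Schwartz multipliers at scale $\epsilon$. Hence

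$$\|\mathcal Ov\|_2\le C|v|_0,\qquad\|\mathcal L^{-1/2}\mathcal Ov\|_2\le C|v|_-,\qquad|\langle v,\mathcal Ov\rangle|\le C|v|_0^2.\tag{17}$$

*Step 1: perturb $m$ rather than $f$.* By (S2), $V=\frac2h(Hm/m-1)$ is bounded in every $C^k$. Define $\eta$ by $v=\eta Hm+mH\eta$, that is, $(I+H+hV/2)\eta=v/m$. A Neumann series gives $|\eta|_0\le C|v|_0$ and $|\eta|_-\le C|v|_-$. For $Z=\eta\nabla\phi$, we have $HZ=(H\eta)\nabla\phi+\epsilon\mathcal O\eta$, and so

$$|(I+H)Z-F|_0\le C\epsilon|v|_0.\tag{18}$$

Put $m_t=m+t\eta$ and $\nu_t=m_tHm_t=f+tv+t^2\eta H\eta$. The coefficient of $t^2$ in $\Phi_h(\nu_t)$ is

$$\tfrac12D^2\Phi_h(\mu)[v,v]+\langle\Psi_{h,f},\eta H\eta\rangle.$$

We compute the same coefficient from (14). We have $\mathcal A_{m_t}=\mathcal A_m+t\mathcal A'+t^2\mathcal A_\eta$, where $\mathcal A'$ is the cross term. The centered source at $\nu_t$ is $gf+t\rho_1+t^2\rho_2+O(t^3)$, with

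$$\rho_1=gv-\langle v,g\rangle f,\qquad\rho_2=g\eta H\eta-\langle v,g\rangle v+\text{const}\cdot f.$$

Let $\phi_h=\mathcal A_m^{-1}gf$, normalized by $\mu\phi_h=0$, and let $\chi=(\rho_1-\mathcal A'\phi_h)/m$. The first term of (14) contributes

$$2\langle\rho_2,\phi_h\rangle-\langle\phi_h,\mathcal A_\eta\phi_h\rangle+\langle m\chi,\mathcal A_m^{-1}(m\chi)\rangle.$$

The equation for $\phi_h$ cancels the terms of $\chi$ in which $\eta$ is not smoothed, leaving

$$\chi=gH\eta-\frac2h\{\phi_hH\eta-H(\phi_h\eta)\}-\langle v,g\rangle Hm.\tag{19}$$

The same calculation applies to $\mathcal B_{m_t}$. With $z=\mathcal B_m^{-1}gf$, the analogue of $\chi$ is $(g-z)H\eta-H(z\eta)-\langle v,g\rangle Hm$. By (S2) and (17), the second term of (14) contributes only $O(h|v|_0^2)$. Also $\langle v,g\rangle\langle v,\phi_h\rangle\simeq0$. Thus

$$\tfrac12D^2\Phi_h(\mu)[v,v]\simeq\langle2g\phi_h-\Psi_{h,f},\eta H\eta\rangle-\langle\phi_h,\mathcal A_\eta\phi_h\rangle+\langle m\chi,\mathcal A_m^{-1}(m\chi)\rangle.\tag{20}$$

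*Step 2: the local terms.* By (S2), $2g\phi_h-\Psi_{h,f}=|\nabla\phi|^2+O(h)$. Moreover,

$$\langle\phi_h,\mathcal A_\eta\phi_h\rangle=\iint\eta(x)\eta(x+\epsilon\xi)(\mathsf D\phi_h)^2\,dx\,d\gamma.$$

By Taylor's formula, the first two terms of (20) add up, apart from a term $\epsilon\langle\eta,\mathcal O\eta\rangle\simeq0$, to

$$\iint Z(x)^T(I-\xi\xi^T)Z(x+\epsilon\xi)\,dx\,d\gamma=h\langle\operatorname{div}Z,H\operatorname{div}Z\rangle.$$

The equality is Gaussian integration by parts.

*Step 3: the inverse term.* Taylor's formula in (19) gives $\chi=2H\operatorname{div}Z+\mathcal O\eta-\langle v,g\rangle Hm$. Consequently

$$\|\mathcal L^{-1/2}\chi\|_2\le C|v|_0,\qquad\|\mathcal L^{-1}\chi\|_2+\|\mathcal L^{-1/2}(\chi-2H\operatorname{div}Z)\|_2\le C|v|_-.$$

The function $y=m\,\mathcal A_m^{-1}(m\chi)$ solves $\mathcal Ly=\chi+(1-V)y$. The Poincaré inequality gives $\|y\|_2^2\le C\langle\chi,y\rangle$. Hence $\langle y,\mathcal Ly\rangle\le C\langle\chi,y\rangle$, and so $\|y\|_2\le C|v|_0$. The last term of (20) is therefore

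$$\langle\chi,y\rangle\simeq\langle\chi,\mathcal L^{-1}\chi\rangle\simeq4\langle H\operatorname{div}Z,\mathcal L^{-1}H\operatorname{div}Z\rangle\simeq2h\langle\operatorname{div}Z,H^2(I-H)^{-1}\operatorname{div}Z\rangle.$$

The last step replaces $\mathcal L^{-1}$ by $(\mathsf D^*\mathsf D)^{-1}$. Comparing symbols shows that this costs $O(|v|_-^2)$.

The sum of Steps 2 and 3 is $h\langle\operatorname{div}Z,H(I+H)(I-H)^{-1}\operatorname{div}Z\rangle$. The right side of (16) is a quadratic form bounded by $C|F|_0^2$, so (18) proves (16).

*Step 4: kernel estimates.* The right side of (16) is the quadratic form of the stated leading kernel. For every $t>0$, the form of $\mathcal R_h$ is thus bounded in absolute value by $C(t|v|_0^2+t^{-1}|v|_-^2)$. Write this bound as $\sum_jU_j|\hat v_j|^2$. Then $\mathcal R_h=U^{1/2}\mathcal R'U^{1/2}$ with $\|\mathcal R'\|_{2\to2}\le1$, where $U$ is the multiplier with symbol $U_j$. It follows that

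$$\|\mathcal R_h\|_\infty\le\sum_jU_j\le\{Ct+t^{-1}o(1)\}h^{-d/2},$$

$$\|\mathcal R_h\|_2^2\le\sum_jU_j^2\le\{Ct^2+t^{-2}o(1)\}h^{-d/2}.$$

Let $h\to0$ and then $t\to0$. □

## 6 Statistical limits and covariance

Put $\kappa=nh^{d/2}$. When $\beta<2/d$, this grows as a positive power of $n$.

**Proposition 6.1 (Stochastic expansion).** *Let $h\asymp n^{-\beta}$ with $0<\beta<2/d$. There are an integer $N=N(\beta,d)$ and numbers $B_i(h)$, depending on $f$ but not on the sample size, with the following property. For every $\delta>0$, uniformly over $\mathcal P(\alpha,L)$,*

$$\begin{aligned}\Phi_h(\mu_n)={}&\Phi_h(\mu)+\sum_{i=1}^N\frac{B_i(h)}{n^i}+(\mu_n-\mu)\Psi_{h,f}\\&+\frac1{n^2}\sum_{i\ne i'}\mathcal K_h(X_i,X_{i'})+O_{\mathbb P}(n^{-1/2+\delta}\kappa^{-1}).\end{aligned}\tag{21}$$

*Moreover, $B_1(h)=\int\mathcal K_h(x,x)\,d\mu$ and $|B_i(h)|\le C\{h^{-d/2}\log^2(1/h)\}^i$. The off-diagonal quadratic term is $O_{\mathbb P}(n^{-1/2+\delta}\kappa^{-1/2})$.*

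*Proof.* Let $\zeta_n=\mu_n-\mu$. Bernstein's inequality gives

$$\mathbb P(|R_h\zeta_n(x)|>t)\le2\exp\{-c\kappa\min(t,t^2)\}.$$

Take a union bound over a net of polynomial size, and use the supremum and Lipschitz bounds on the kernel of $R_h$. Whenever $\kappa\ge\log n\ge1$, we obtain

$$\mathbb E\|\zeta_n\|_*^k\le C_k(\log n/\kappa)^{k/2}.\tag{22}$$

Let $T_k=D^k\Phi_h(\mu)[\zeta_n,\dots,\zeta_n]/k!$. By Proposition 3.3 and (22), for $N$ large enough,

$$\Phi_h(\mu_n)=\Phi_h(\mu)+\sum_{k=1}^NT_k+O_{\mathbb P}(n^{-2}).$$

Replacing one observation changes $\zeta_n$ by a measure of total variation at most $2/n$. The Efron–Stein inequality, (12) and (22) therefore give

$$\operatorname{Var}T_k\le Cn^{-1}h^{-2\delta}(\log n/\kappa)^{k-1}.$$

Since $\delta$ is arbitrary, the centered terms with $k\ge3$ fit in the remainder of (21). By (15), $T_2=n^{-2}\sum_{i,i'}\mathcal K_h(X_i,X_{i'})$. Its diagonal part has standard deviation $O(n^{-3/2}h^{-d/2-\delta})$, which also fits in the remainder. Its off-diagonal part has mean zero and variance $O(n^{-2}h^{-d/2-2\delta})$.

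It remains to describe $\mathbb ET_k$. Expand $T_k$ in the independent centered measures $\delta_{X_i}-\mu$. A term has mean zero if some index occurs exactly once. A pattern with $l\le k/2$ distinct indices contributes $n^{-k}n(n-1)\cdots(n-l+1)$ times a number independent of $n$. So, at fixed $h$, $\mathbb ET_k$ is a polynomial in $1/n$ with powers between $\lceil k/2\rceil$ and $k-1$. Only $k=2$ contributes to the first power, which identifies $B_1$.

Put $n_0=\lceil h^{-d/2}\log^2(1/h)\rceil$. By (12) and (22), this polynomial is bounded at the sample sizes $n_0,2n_0,\dots,kn_0$. Lagrange interpolation in the variable $n_0/n$ bounds its coefficient of $n^{-i}$ by $Cn_0^i$. Summing over $k$ completes the proof. □

The covariance estimator $\widehat\Sigma$ is the empirical covariance of the polarized entries of $\Psi_{h,\mu_n}(X_i)$. These entries are derivatives of the finite metric with respect to its atom weights. This is the estimator of [1, equations (20) and (25)].

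*Proof of Theorem 2.1.* Lower $\alpha$ slightly if it is an integer. Choose $\theta<\min(\alpha,2K)$ with $\beta\theta>1/2$. Apply (21) to each of the finitely many blocks and bandwidths in (3).

At each level, the block empirical measures average to $\mu_n$. The linear terms thus combine into $(\mu_n-\mu)\sum c_\ell\Psi_{h_\ell,f}$. By Proposition 4.3, this equals $\mu_n\psi+O_{\mathbb P}(n^{-1/2}h^{\theta/4})$.

The term $B_i(h_\ell)n^{-i}$ acquires the factor $\sum_je_j2^{ij}$, which vanishes for $1\le i<J$ by (2). Altogether,

$$\widehat G_n^{K,J}-G^0-\mu_n\psi=O_{\mathbb P}\big(h^\theta+n^\delta\kappa^{-J}+n^{-1/2}h^{\theta/4}+n^{-1/2+\delta}\kappa^{-1/2}\big).$$

The upper bound in (4) says that $J(1-\beta d/2)>1/2$. For small $\delta$, this proves (5). The Gaussian limit follows because $\psi$ is bounded.

For the covariance, (12) and (22) give

$$\|\Psi_{h,\mu_n}-\Psi_{h,f}\|_\infty=O_{\mathbb P}\big(h^{-\delta}\sqrt{\log n/\kappa}\big)=o_{\mathbb P}(1).$$

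Proposition 4.3 with $K=1$ gives $\mathbb E\mu_n(\Psi_{h,f}-\Psi_{0,f})^2\to0$. Chebyshev's inequality for the uniformly bounded entries of $\Psi_{0,f}$ and their products finishes the proof. □

*Proof of Theorem 2.2.* Use (21) with $J=1$. As above, the population bias and all centered errors other than $\mu_n\psi$ are $o_{\mathbb P}(n^{-1/2})$. The terms $B_in^{-i}$ with $i\ge2$ are $o(\kappa^{-1})$. By Proposition 5.1,

$$B_1(h)=\int\nabla\phi^TM_h(0)\nabla\phi\,dx+o(h^{-d/2}).$$

A Riemann sum and the series $(2\sinh t)^{-1}=\sum_{j\ge0}e^{-(2j+1)t}$ give

$$h^{d/2}M_h(0)\to\int\frac{\xi\xi^T}{2\sinh(|\xi|^2/2)}\frac{d\xi}{(2\pi)^d}=(2\pi)^{-d/2}\sum_{j\ge0}(2j+1)^{-1-d/2}\,I.$$

Extrapolation multiplies this constant by $\sum c_\ell2^{\ell d/2}$, which by (2) is the product in $A_{d,K}$. This proves (6). The three cases follow because $A_{d,K}>0$ and $\Gamma_{rr}>0$. □

## 7 The limit in directions of zero influence

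We use Hall's theorem [16, Theorem 1] in the following form. Let $Y_i$ be iid, and let $Q_n$ be symmetric square-integrable kernels with $\mathbb E[Q_n(Y_1,Y_2)\mid Y_1]=0$. Put $Q_n^{(2)}(y,y')=\mathbb E\,Q_n(Y_1,y)Q_n(Y_1,y')$. Suppose that, with all kernels evaluated at $(Y_1,Y_2)$,

$$\frac{\mathbb E(Q_n^{(2)})^2+n^{-1}\mathbb EQ_n^4}{(\mathbb EQ_n^2)^2}\to0.\tag{23}$$

Then $\sum_{i<i'\le n}Q_n(Y_i,Y_{i'})$, divided by its standard deviation, converges to $N(0,1)$.

*Proof of Theorem 2.3.* The scale of the limit is $n^{-1}h^{-d/4}=n^{-1/2}\kappa^{-1/2}$. By (7), we can choose $\theta<2K$ and $\delta>0$ so that $h^\theta$ and $n^\delta\kappa^{-J}$ are negligible on this scale. The remainder in (21) is negligible as well.

The contrast of $\Psi_{0,f}$ is constant. By the smooth case of Proposition 4.3, the linear term is therefore

$$O_{\mathbb P}(n^{-1/2}h^{\theta/2})=O_{\mathbb P}(n^{-1}h^{-d/8}),$$

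which is also negligible. What remains is

$$U_n=\frac1{n^2}\sum_{i\ne i'}w_{ii'}\mathcal K(X_i,X_{i'}),\qquad\mathcal K=\sum_{\ell,r,s}c_\ell t_{rs}\mathcal K_{h_\ell,rs},$$

where $w_{ii'}=\sum_je_j2^j\mathbf 1\{i,i'\text{ share a block at level }j\}$. Over all pairs, these weights have mean one and mean square $\Omega_J$. In particular $\Omega_J\ge1$.

By Proposition 5.1, up to an $L^2$ error $o(h^{-d/4})$,

$$\sqrt{f(x)f(y)}\,\mathcal K(x,y)=\sum t_{rs}\nabla\phi_r(x)^T\bar M(x-y)\nabla\phi_s(y).$$

Here $\bar M$ has the symbol $\xi\xi^T\varsigma_K(\xi)$, which is bounded, continuous away from zero, and rapidly decreasing. Plancherel's identity and dominated convergence give $\|(e^{2\pi iz_k}-1)\bar M(z)\|_2=o(h^{-d/4})$ for each coordinate $k$. We may therefore replace $\nabla\phi_s(y)$ by $\nabla\phi_s(x)$. Plancherel's identity in $y$ and a Riemann sum then yield

$$n^2h^{d/2}\operatorname{Var}U_n\to\tau^2.$$

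This proves the limit if $\tau=0$. Suppose $\tau>0$. Let $Y_i$ collect the $i$th observation from each of the $2^{J-1}$ finest blocks. The pairs lying within a single $Y_i$ contribute a fraction $O(1/n)$ of the variance and can be dropped. The rest of $n^2U_n$ is a degenerate U-statistic in the $Y_i$. Its kernel $Q_n$ is a fixed linear combination of copies of $\mathcal K$, and $\mathbb EQ_n^2\asymp h^{-d/2}$.

By (15) and Schur's test, $\mathcal K$ has operator norm $O(h^{-\delta})$. Hence $\mathbb E(Q_n^{(2)})^2\le Ch^{-d/2-2\delta}$. The supremum bound in (15) gives $\mathbb EQ_n^4\le Ch^{-3d/2-2\delta}$. The ratio in (23) is thus $O(h^{d/2-2\delta}+h^{-2\delta}/\kappa)$, which tends to zero. Hall's theorem gives the limit.

Finally, $\varsigma_K(\xi)\sim|\xi|^{-2}$ near zero. So $\tau=0$ forces $\sum t_{rs}\nabla\phi_r\nabla\phi_s^T\equiv0$. Taking the trace and integrating against $\mu$ then gives $\sum t_{rs}G^0_{rs}=0$. □

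## 8 Necessity of the smoothness condition

*Proof of Theorem 2.4.* Take $u=u_r$ with $\int u=0$, and let $\phi$ be its potential at the uniform density. After relabeling coordinates, $\partial_1\phi\ge c>0$ on some ball.

Put $\lambda=n^{2/(4\alpha+d)}$. Inside that ball, choose of order $\lambda^d$ disjoint balls of radius $1/\lambda$, with centers $x_i$. Let $\varphi=\Delta^d\varphi_0$, where $\varphi_0\neq0$ is smooth, radial and supported in the unit ball. For signs $\iota_i$, define

$$\chi=c_0\lambda^{-\alpha-1}\sum_i\iota_i\varphi(\lambda(x-x_i)),\qquad v=\partial_1\chi,\qquad f_\iota=1+v.$$

For small $c_0$, every $f_\iota$ belongs to $\mathcal P(\alpha,L)$. For each fixed smooth $w$, integration by parts gives

$$|\langle\chi,w\rangle|+|\langle v,w\rangle|\le C_w\lambda^{-\alpha-2d}.\tag{24}$$

Insert $w=\phi-t\chi$ into the variational formula $\Phi_0(f)=\sup_w\{2\operatorname{Cov}_f(u,w)-\int f|\nabla w|^2\}$. By (24), uniformly in the signs,

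$$\Phi_0(f_\iota)-\Phi_0(1)\ge2t\int\partial_1\chi\,\nabla\phi\cdot\nabla\chi-t^2\int|\nabla\chi|^2-o(\lambda^{-2\alpha}).$$

Freeze $\nabla\phi$ at the center of each small ball. Since $\varphi$ is radial, the mixed terms $\int\partial_1\varphi\,\partial_k\varphi$ with $k\ne1$ vanish. The first integral is therefore at least $c\lambda^{-2\alpha}$, while the second is at most $C\lambda^{-2\alpha}$. A small fixed $t$ gives, for large $n$,

$$\Phi_0(f_\iota)-\Phi_0(1)\ge c\lambda^{-2\alpha}=cn^{-4\alpha/(4\alpha+d)}\ge cn^{-1/2}.\tag{25}$$

Let $\overline{\mathbb P}$ be the sample law when the signs are independent and uniform, and let $\mathbb P_1$ be the sample law under the uniform density. Write $v'$ for an independent copy of $v$. Then

$$\mathbb E_1\Big(\frac{d\overline{\mathbb P}}{d\mathbb P_1}\Big)^2=\mathbb E(1+\langle v,v'\rangle)^n\le\exp(Cn^2\lambda^{-4\alpha-d})\le C.$$

Thus $\overline{\mathbb P}(A)\le C\,\mathbb P_1(A)^{1/2}$ for every event $A$. Let $A$ be the event that $T_n$ misses $\Phi_0(1)$ by at least half of the lower bound $c\lambda^{-2\alpha}$ in (25). Either $\mathbb P_1(A)$ is bounded below or $\overline{\mathbb P}(A^c)\ge1/2$. This proves the minimax bound.

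Now suppose that $T_n$ has the uniform linear representation, and write $\psi_f$ for the influence at $f$. The last inequality transfers the representation at $f=1$ to $\overline{\mathbb P}$. Subtracting the representation at $f_\iota$ gives, under the joint law of signs and data,

$$\sqrt n\{\Phi_0(f_\iota)-\Phi_0(1)\}=\sqrt n\,\mu_n(\psi_1-\psi_{f_\iota})+o_{\mathbb P}(1).$$

Given the signs, the first term on the right has mean $\sqrt n\langle v,\psi_1\rangle$, which tends to zero by (24). Its variance is at most $C\|\psi_1-\psi_{f_\iota}\|_2^2$. This also tends to zero: the potentials converge in $H^1$ because $\|v\|_\infty\to0$, and they are bounded in $C^1$ by Schauder estimates. The right side is thus $o_{\mathbb P}(1)$, contradicting (25). □

## 9 The circle example

Let $d=1$, $f=1$, $u_1=\sqrt2\cos2\pi x$ and $u_2=\sqrt2\sin2\pi x$. Then $G^0=\Gamma=I/(4\pi^2)$ and $G_{11}(h,\mu)=h/(2\sinh(2\pi^2h))$. For every $0<\beta<2$, Propositions 4.3, 5.1 and 6.1 give

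$$4\pi^2G_{11}(h,\mu_n)-1=\frac3n\sum_i\cos4\pi X_i-\Big(\frac{2\pi^4}3+o(1)\Big)h^2+\frac{A_{1,1}+o(1)}{n\sqrt h}+o_{\mathbb P}(n^{-1/2}),$$

where $A_{1,1}\approx0.674$. The first bias is $o(n^{-1/2})$ exactly when $\beta>1/4$, and the second exactly when $\beta<1$. At least one of these conditions always holds, so the two biases cannot cancel at the root-$n$ scale. This proves the range stated in the introduction.

Here $\psi_{11}+\psi_{22}=0$. Take $K=1$ and $J=2$, so that the estimator is twice the full-sample metric minus the average of the two half-sample metrics. We have $\Omega_2=2$, $\phi_1'^2+\phi_2'^2=1/(2\pi^2)$, and

$$\int_{\mathbb R}\frac{\xi^4\,d\xi}{4\sinh^2(\xi^2/2)}=\frac{3\sqrt\pi}4\sum_{j\ge1}j^{-3/2}.$$

For $4/9<\beta<4/3$, Theorem 2.3 yields

$$nh^{1/4}\big(4\pi^2\operatorname{tr}\widehat G_n^{1,2}-2\big)\Rightarrow N\Big(0,\ \frac6{\sqrt\pi}\sum_{j\ge1}j^{-3/2}\Big).$$

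Proposition 7.3 of [1] shows that the continuum Hessian of this trace is not Hilbert–Schmidt. At positive bandwidth its Hilbert–Schmidt norm has order $h^{-1/4}$, which accounts for the normalization above.

## 10 Scope of the parameter regime

All results concern a flat torus of fixed dimension, finitely many smooth scores and densities bounded below. The choice of $K$, $J$ and $\beta$ uses a known lower bound on $\alpha$. Theorems 2.2 and 2.3 hold at a fixed smooth density.

The upper endpoint in (4) is proved sharp only for $J=1$, and nothing is claimed for $\beta\ge2/d$. For $\alpha\le d/4$ we give a lower bound but no matching estimator.

The estimator (3) uses $K(2^J-1)$ exact finite metrics. The deterministic error certificates of [1, Appendix A] apply to each of them. We have not extended the bootstrap theorem of [1] to the larger bandwidth range.
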